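# Which Margins Make Collective Inference Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

A collective graphical model describes a population of independent individuals that is observed only through marginal tables. We ask which decomposable collections of tables permit efficient inference when the population and the variable domains both grow, while the potentials stay bounded. The answer has three cases, determined by three small graphs. In the first, Gibbs sampling mixes in polynomial time, and a simple block sampler needs only logarithmically many sweeps. In the second, Gibbs sampling can be exponentially slow, but another algorithm runs in polynomial time. In the third, approximate inference is NP-hard. One additional histogram can move a problem from the second case to the third.

## 1 Introduction

Anyone who collects or releases aggregate data must decide which tables to record. That decision affects what can be learned about individuals, and also the cost of learning it. Sheldon and Dietterich [1] introduced collective graphical models (CGMs) and gave a Gibbs sampler that is valid for every decomposable collection of observed tables. They tested it on two collections: NODES, with one table per variable, and CHAIN, with tables on consecutive pairs.

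Their theory treats all decomposable collections alike. This paper asks whether they really are alike when variables take many values, as locations on a map do. We fix the collection of tables, allow any individual model whose interactions have bounded strength, and determine when inference takes time polynomial in both the population size $M$ and the domain size $L$.

**Main concepts.** Suppose we observe tables on $(a,s)$ and $(s,b)$. Reconstructing the population means matching $a$-values to $b$-values within each group of individuals who share a value of $s$. A small group has only a few matchings, so it behaves like a spin in a spin system. The other observed tables determine how these spins can interact.

If the groupings created by the tables are nested, we show that the spins never order collectively. If two unrelated groupings are joined by a population-wide matching, the spins can align, and this traps the Gibbs sampler. However, they align along only a bounded number of directions, which can be searched exhaustively. If two groupings overlap in an observed pattern, or if many aligned subpopulations draw on a common histogram, the spins can encode Max-Cut.

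| Observed tables | Inference |
|---|---|
| $a,\ b,\ c,\ d$ (NODES) | Gibbs sampler is polynomial |
| $as,\ sb,\ c,\ d$ | Gibbs sampler is polynomial |
| $as,\ sb,\ ct,\ td$ | polynomial, but Gibbs sampler is exponential |
| $uas,\ usb,\ uct,\ utd$ | polynomial, but Gibbs sampler is exponential |
| $uas,\ usb,\ uct,\ utd,\ z$ | NP-hard |
| $as,\ st,\ tb$ (CHAIN) | NP-hard |

**Contributions.** Theorem 1 classifies every decomposable collection. Its proof rests on a variance bound for nested collections that is uniform in $L$, $M$ and the data, an algorithm for the intermediate case, and hardness reductions that use only bounded potentials.

**Related Work.** Sheldon et al. [2] showed that exact CGM inference cannot be polynomial in both $L$ and $M$ unless P = NP, placing no bound on the potentials. Later methods use convex or Gaussian approximations [2–4]. For non-decomposable margins, even consistency can be NP-hard [5]. Two observed tables lead to permanents, which can be approximated [6]. NODES leads to multidimensional permanents, which Barvinok and Samorodnitsky [7] approximate within a polynomial factor for bounded weights. Theirs is the closest earlier result, and we use it. We know of no previous classification by observed margins. Dalvi and Suciu's dichotomy [8] in lifted inference is similar in spirit, and its basic obstruction is also a short chain.

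Several of our techniques are borrowed. The block sampler uses auxiliary variables in the manner of Edwards and Sokal [9] and of the field dynamics [10]. Its analysis follows entropic independence [11] and localization [12]. The search over a low-dimensional subspace is inspired by work on Ising models [13], and the use of phases to encode Max-Cut by Sly [14]. The constant-factor permanent bound in Lemma 3 is a coarse form of McCullagh's approximation [15], which we prove by correlation decay for matchings [16, 17]. Characterizations like Lemma 1 are known in graph theory [18].

## 2 Problem Setup

We follow the notation of [1]. Each variable in a finite set $V$ takes at most $L$ values, and $\mathcal X$ is the joint domain. A sample of $M$ individuals from $p$ gives a table $\mathbf n_V$. We observe its margins $\mathbf n_{\mathcal D}=\{\mathbf n_D\}_{D\in\mathcal D}$, where $\mathcal D$ has a junction tree and no member of $\mathcal D$ contains another. We assume that $\mathcal D$ covers $V$. Hidden variables can be summed out, which preserves (1) below, and imputed afterwards.

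Let $G$ be the graph joining variables that share an observed table. It is chordal, and $\mathcal D$ is its set of maximal cliques [19].

**Definition 1.** *The individual model is* $\kappa$-bounded *if it is given as*
$$p(\mathbf x)=w(\mathbf x)\prod_{D\in\mathcal D}\phi_D(\mathbf x_D),\qquad 1\le w\le\kappa,\quad \phi_D>0. \tag{1}$$
*Inference is* tractable at $\kappa$ *if, for all such models and all consistent $\mathbf n_{\mathcal D}$, a randomized algorithm can do both of the following in time $\mathrm{poly}(L,M,1/\varepsilon)$: sample from $p(\mathbf n_V\mid\mathbf n_{\mathcal D})$ within total variation $\varepsilon$, and estimate $p(\mathbf n_{\mathcal D})$ within relative error $\varepsilon$ with probability $3/4$.*

Throughout, $V$, $\mathcal D$ and $\kappa$ are fixed, and we count arithmetic operations. The letter $C$ denotes a constant that depends only on these fixed objects and may change from line to line.

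Let $P_4$ be the path on four vertices, and let $2P_3$ be two disjoint paths on three vertices. Let $F_8$ be obtained from $2P_3$ by adding a vertex adjacent to all six vertices, and then an isolated vertex.

**Theorem 1.** *Let $\mathcal D$ be decomposable, with graph $G$.*

*(a) If $G$ has no induced $P_4$ or $2P_3$, inference is tractable at every $\kappa$. Algorithm 1 mixes in $O(\log(M/\varepsilon))$ sweeps, uniformly in $L$, the data and the starting point. The Gibbs sampler of [1], using the star junction tree of Lemma 1, mixes in polynomial time.*

*(b) If $G$ has an induced $2P_3$ but no induced $P_4$ or $F_8$, inference is tractable at every $\kappa$. However, for large enough $\kappa$, the Gibbs sampler of [1] needs $e^{\Omega(M)}$ moves on some instances with $L\le M$.*

*(c) If $G$ has an induced $P_4$ or $F_8$, then for large enough $\kappa$ neither task in Definition 1 has a polynomial-time algorithm, even for $\varepsilon=1/4$, unless NP = RP.*

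**Gluings.** Regard each observed table as a list of $M$ distinct *records*. A *gluing* partitions all records into $M$ individuals, each consisting of one record from every table, with agreement on shared variables. Give a gluing the weight $\prod_m w(\mathbf x^{(m)})$, and let $Z$ be the total weight.

Write $\mathbf n!$ for the product of the factorials of a table's entries. A table $\mathbf n_V$ with the observed margins arises from exactly $\prod_D\mathbf n_D!/\mathbf n_V!$ gluings. Hence a gluing drawn in proportion to its weight yields a posterior sample, and $p(\mathbf n_{\mathcal D})$ is $Z$ times an explicit factor.

**Nested collections.** Call $\mathcal D$ *nested* if it satisfies the equivalent conditions below.

**Lemma 1.** *The following are equivalent.*

*(i) The separators of some junction tree are totally ordered by inclusion.*

*(ii) $G$ has no induced $P_4$ or $2P_3$.*

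*(iii) $\mathcal D=\{D_0,\dots,D_k\}$, where the sets $D_j\setminus D_0$ are disjoint and the sets $S_j=D_j\cap D_0$ satisfy $S_1\subseteq\dots\subseteq S_k$.*

*Moreover, if $G$ has no induced $P_4$ or $F_8$ and $V_0=\bigcap\mathcal D$, then every component of $G-V_0$ is nested.*

*Proof.* Under (iii), the star centered at $D_0$ is a junction tree, which gives (i).

Assume (i), and consider the two vertices of degree two in an induced $P_4$ or $2P_3$. Each lies in at least two members of $\mathcal D$. The members containing it are therefore the endpoints of the tree edges whose separators contain it. By (i), the two closed neighborhoods are comparable under inclusion. This is false in both graphs, so (ii) holds.

To derive (iii) from (ii), we use induction and Wolk's theorem [20]: a connected graph with no induced $P_4$ or 4-cycle has a dominating vertex. Complete graphs satisfy (iii). If $G$ is otherwise connected, delete a dominating vertex and then restore it to every set. If $G$ is disconnected, at most one component is incomplete. Delete a complete component and restore it as a new $D_1$, with $S_1=\emptyset$.

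For the last claim, $G-V_0$ has no dominating vertex, so it is empty or disconnected. An induced $2P_3$ in one component, a dominating vertex of that component, and a vertex of another component would form an induced $F_8$. $\square$

## 3 Inference

This section proves the positive statements in Theorem 1. We first describe the gluings of a nested collection in a form suited to induction.

**Definition 2.** *A* permutation model *has $n$ individuals and $k$ partitions of them, each refining the previous one. Every block has its own set of labels, equal in size to the block. At level $j$, a map $\sigma_j$ assigns the labels of each block bijectively to its members. With $X_m=(\sigma_1(m),\dots,\sigma_k(m))$, the distribution is $\pi\propto\prod_m w_m(X_m)$, where $1\le w_m\le\kappa$.*

In the setting of Lemma 1(iii), the individuals are the records of $D_0$. The blocks at level $j$ are given by the values of $\mathbf x_{S_j}$, and the labels are the records of $D_j$. Note that conditioning on some of the $X_m$ leaves a permutation model on the other individuals.

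### 3.1 Fluctuations Under Nested Margins

Let $U_m$ be the uniform distribution on the possible values of $X_m$, and let $\pi_m$ be the law of $X_m$. For functions $h_m$, write
$$H=\sum_m h_m(X_m),\qquad \|h\|^2=\sum_m U_m(h_m^2).$$

**Lemma 2.** *We have $U_m/C\le\pi_m\le CU_m$. Also, there is a constant $C_1$ such that $\pi(X_m=y_m\ \forall m\in I)\le C_1^{|I|}\prod_{m\in I}\pi_m(y_m)$ for every set $I$ of individuals.*

*Proof.* Exchanging the labels $y_j$ and $y'_j$ at each level maps $\{X_m=y\}$ bijectively onto $\{X_m=y'\}$. It alters at most $k+1$ individuals, so the two probabilities are within a factor $\kappa^{k+1}$. For the second claim, condition on the members of $I$ one at a time, and use $b(b-1)\cdots(b-l+1)\ge(b/e)^l$ in each block of size $b$. $\square$

**Scaling.** Let $W(m,\ell)$, for $m\in[n]$ and $\ell\in[n]^d$, be a positive array whose entries are within a factor $\kappa$ of each other. Let $\operatorname{Per}(W)$ be the *average* of $\prod_mW(m,\sigma_1(m),\dots,\sigma_d(m))$ over $d$ permutations.

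Let $\lambda=(\lambda^1,\dots,\lambda^d)$ range over tuples of vectors in $\mathbb R^n$ that each sum to zero. Put $\lambda(\ell)=\sum_j\lambda^j(\ell_j)$ and
$$\Phi_W(\lambda)=\sum_m\log\Big(n^{-d}\sum_\ell W(m,\ell)e^{\lambda(\ell)}\Big).$$
Let $q_m$ be the distribution on $\ell$ proportional to $W(m,\ell)e^{\lambda(\ell)}$. The function $\Phi_W$ is strictly convex, and its gradient $g$ has coordinates
$$g^j(l)=\sum_mq_m(\ell_j=l)-1.$$
Let $\mathcal B$ be the convex set where $\max\lambda^j-\min\lambda^j\le\log\kappa$ for all $j$, and put $K=\kappa^{d+1}$.

**Lemma 3.** *(a) For any finite family of such arrays, $\sum_\tau e^{\Phi_{W_\tau}}$ has a minimizer, which lies in $\mathcal B$.*

*(b) On $\mathcal B$, the numbers $n^dq_m(\ell)$ and the eigenvalues of the Hessian of $\Phi_W$ lie in $[1/K,K]$. Hence, if $\lambda\in\mathcal B$ has gradient $g$ and $\lambda_W$ minimizes $\Phi_W$, then*
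$$\Phi_W(\lambda)-\min\Phi_W\le K\|g\|_2^2/2,\qquad\|\lambda-\lambda_W\|_2\le K\|g\|_2.$$

*(c) The ratio $\operatorname{Per}(W)/e^{\min\Phi_W}$ lies between $(n+1)^{-C}$ and $(n+1)^C$. If $d=1$, it lies between $1$ and $C$.*

*Proof.* (a) The function is coercive. At a minimizer, a weighted average of the gradients vanishes. This forces $\lambda\in\mathcal B$, because $q_m(\ell_j=l)\ge\kappa^{-1}e^{\lambda^j(l)-\lambda^j(l')}q_m(\ell_j=l')$ for every $m$ and $\tau$.

(b) The bound on $q_m$ is immediate. The second derivative in direction $v$ is $\sum_m\operatorname{Var}_{q_m}v(\ell)$, and under the uniform distribution $v(\ell)$ has variance $\|v\|_2^2/n$.

(c) At $\lambda_W$, the array $q=(q_m(\ell))$ has all one-dimensional margins equal to one, and its entries are within a constant factor of each other. The ratio in question is $\operatorname{Per}(n^dq)$. For such arrays with $n>1$, Theorem 1.3 of [7] states that $n!^d\operatorname{Per}(q)$ is within a factor $n^C$ of $e^{-dn}$. Stirling's formula gives the first claim.

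Let $d=1$. The van der Waerden inequality [21] says that the ordinary permanent satisfies $\operatorname{per}q\ge n!/n^n$. It remains to show that $\operatorname{per}q\le Cn!/n^n$.

Subtract $1/(Kn)$ from every entry of $q$. This gives a nonnegative matrix $B$ with line sums $\beta=1-1/K$, which we view as a weighted bipartite graph. Let $Z_B(u)$ be the total weight of its matchings, with a factor $u$ for each unmatched vertex. A matching that misses $j$ rows has $j!$ completions, so
$$\operatorname{per}q=\int_0^\infty e^{-x}Z_B\big(\sqrt{x/(Kn)}\big)\,dx. \tag{2}$$

Normalize this expansion to a probability distribution. Given the permutation, each row is unmatched independently with probability at least $K^{-2}$. Given $j$, the variable $x$ has the Gamma$(j+1)$ distribution. Thus $Ee^{-x}=E2^{-j-1}\le\frac12e^{-n/(2K^2)}$. By Markov's inequality, at least half of (2) comes from $x\ge n/(2K^2)$, that is, from $u^2\ge1/(2K^3)$.

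For a set $S$ of deleted vertices and $v\notin S$, let $r_v(S)$ be the factor by which the matching sum changes when $v$ is also deleted. Then
$$r_v(S)=\Big(u+\sum_{v'\notin S}B_{vv'}\,r_{v'}(S\cup\{v\})\Big)^{-1}\le 1/u.$$
Let $r>0$ solve $r=1/(u+\beta r)$. Let $\Delta_l$ be the maximum of $|\log(r_v(S)/r)|$ over $v$ and $|S|=l$, with $\Delta_{2n}=0$.

Restoring the missing neighbors with value $r$ changes the logarithm of the denominator by at most $lK/(nu^2)$. That logarithm is $(1+u^2)^{-1}$-Lipschitz in the variables $\log r_{v'}$, in the maximum norm. Therefore
$$\Delta_l\le\frac{lK}{nu^2}+\frac{\Delta_{l+1}}{1+u^2},\qquad\text{so}\qquad\Delta_0\le\frac{K(1+u^2)}{nu^6}.$$

The same bound holds for the constant matrix $B_0$ with entries $\beta/n$. Since $(\log Z_B)'=\sum_vr_v(\emptyset)$, the derivative of $\log(Z_B/Z_{B_0})$ is at most $4K(1+u^2)/u^7$ in absolute value. The ratio tends to one as $u\to\infty$, so $Z_B\le CZ_{B_0}$ for $u^2\ge1/(2K^3)$. Finally, the integral (2) for $B_0$ equals $n!/n^n$. $\square$

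**Theorem 2.** *In every permutation model, $\operatorname{Var}_\pi H\le C\|h\|^2$, where $C$ depends only on $k$ and $\kappa$.*

*Proof.* We use induction on $k$, for all $\kappa$ at once. The case $k=0$ is trivial. Since the partitions are nested, different blocks of the first partition are independent. We may therefore assume that it has a single block. We may also assume that $\|h\|\le1$.

The part of $h$ where $|h|>1$ satisfies $\sum_mU_m(|h_m|)\le1$. By Lemma 2, its contribution to $H$ has second moment at most $C$. So we may further assume that $|h|\le1$.

Put $\tau=(\sigma_2,\dots,\sigma_k)$ and $W_\tau(m,\ell)=w_m(\ell,\tau(m))$. Let $\lambda^*$ minimize $\sum_\tau e^{\Phi_{W_\tau}}$, and call the minimum $\hat Z$. Define a relaxed distribution, in which first-level labels may repeat, by
$$\hat\pi(\ell_1,\dots,\ell_n,\tau)\propto\prod_mw_m(\ell_m,\tau(m))\,e^{\lambda^*(\ell_m)}.$$
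Its $\tau$-marginal is a permutation model with $k-1$ levels.

By the choice of $\lambda^*$, the gradient $g$ of $\Phi_{W_\tau}$ at $\lambda^*$ has mean zero under $\hat\pi$. Up to an additive constant, each of its $n$ coordinates is a sum over $m$ of functions of $\tau(m)$ bounded by $K/n$. The induction hypothesis gives $\hat E\|g\|_2^2\le C$. By Lemma 3 and Jensen's inequality,
$$\sum_\tau\operatorname{Per}(W_\tau)\ge\hat Z\,\hat Ee^{-K\|g\|_2^2/2}\ge\hat Z/C. \tag{3}$$
Now apply the upper bound of Lemma 3(c) to the weights $w_me^{\pm h_m}$, bounding each minimum by the value at $\lambda^*$. Dividing by (3) gives
$$E_\pi e^{\pm H}\le C\,\hat Ee^{\pm H}.$$

Tilt $\hat\pi$ by $e^{sH}$, where $|s|\le1$. The $\ell_m$ remain independent given $\tau$, with probabilities at most $C/n$. The law of $\tau$ remains a permutation model with $k-1$ levels and ratio bound $e^2\kappa$. Conditioning on $\tau$, and using Lemma 2 and the induction hypothesis, shows that $H$ has variance at most $C$ under each tilt. Integrating twice in $s$ gives $\hat Ee^{\pm(H-\hat EH)}\le C$. Hence $E_\pi\cosh(H-\hat EH)\le C$, which bounds $\operatorname{Var}_\pi H$. $\square$

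Bounded tilts of $\pi$ are again permutation models. Integrating Theorem 2 twice therefore shows that, whenever $|h|$ is bounded by a constant,
$$\log E_\pi e^{H-E_\pi H}\le C\|h\|^2. \tag{4}$$

### 3.2 Constructing a Fast Sampler

---

**Algorithm 1**: One sweep of thinning and reshuffling

1. For each cell $\mathbf x$, remove $\mathrm{Binomial}(n_V(\mathbf x),1/w(\mathbf x))$ individuals.
2. Among the tables $\mathbf n'$ with the same $\mathcal D$-margins as the removed individuals, draw one with probability proportional to $1/\mathbf n'!$.
3. Add $\mathbf n'$ to the remaining table.

---

Step 2 fills two-way tables along the junction tree. A sweep thus uses $O(|\mathcal X|)$ binomial and hypergeometric variates, regardless of $M$. In a permutation model, a sweep freezes each individual with probability $1-1/w_m(X_m)$ and permutes the remaining labels uniformly within blocks.

**Lemma 4.** *For every distribution $\nu$ on the states of a permutation model, $\sum_m\mathrm{KL}(\nu_m\|\pi_m)\le C\,\mathrm{KL}(\nu\|\pi)$.*

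*Proof.* Put $f_m=\nu_m/\pi_m$ and $A=e^{2C_1}$. We apply the inequality $\mathrm{KL}(\nu\|\pi)\ge E_\nu H-\log E_\pi e^H$ twice.

First take $h_m=s(f_m-1)I\{f_m\le A\}$, with $s>0$ a small constant. By (4) and Lemma 2,
$$\sum_m\pi_m\big((f_m-1)^2I\{f_m\le A\}\big)\le C\,\mathrm{KL}(\nu\|\pi).$$

Next take $h_m=(\log f_m)I\{f_m>A\}$. Expand $e^H\le\prod_m(1+f_mI\{f_m>A\})$ and use Lemma 2 to get $\log E_\pi e^H\le C_1\sum_m\pi_m(f_mI\{f_m>A\})$. Therefore
$$\sum_m\pi_m\big(f_m\log f_m\,I\{f_m>A\}\big)\le2\,\mathrm{KL}(\nu\|\pi).$$

The lemma follows, since $f\log f-f+1$ is always at most $(f-1)^2$, and is at most $f\log f$ for $f\ge1$. $\square$

**Theorem 3.** *In a permutation model, a sweep preserves $\pi$ and multiplies the relative entropy to $\pi$ by at most $1-1/C$.*

*Proof.* Draw a state, and reveal each $X_m$ at an independent exponential time of rate $\log w_m(X_m)$. Let $\nu^t$ and $\pi^t$ be the conditional laws of the state given the history up to time $t\le1$, when the state is drawn from $\nu$ and $\pi$ respectively.

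On the unrevealed individuals, $\pi^t$ is the permutation model with weights $w_m^{1-t}$. In particular, $\pi^1$ is uniform. A sweep therefore consists of generating the history up to time one and resampling from $\pi^1$, so it preserves $\pi$.

Let $J(t)$ be the relative entropy between the two laws of the history. The chain rule gives $E_\nu\mathrm{KL}(\nu^t\|\pi^t)=\mathrm{KL}(\nu\|\pi)-J(t)$. In the two histories, an unrevealed individual $m$ is revealed with value $y$ at rates $\nu^t_m(y)\log w_m(y)$ and $\pi^t_m(y)\log w_m(y)$. The relative entropy formula for jump processes gives
$$J'(t)=E_\nu\sum_{m,y}\log w_m(y)\Big[\nu_m^t(y)\log\frac{\nu_m^t(y)}{\pi_m^t(y)}-\nu_m^t(y)+\pi_m^t(y)\Big].$$
Each bracket is nonnegative, so Lemma 4 yields $J'(t)\le C(\mathrm{KL}(\nu\|\pi)-J(t))$. Hence $J(1)\le(1-e^{-C})\mathrm{KL}(\nu\|\pi)$. By data processing, the relative entropy after the sweep is at most $J(1)$. $\square$

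*Proof of Theorem 1(a).* Every state has probability at least $(\kappa M^k)^{-M}$. Theorem 3 and Pinsker's inequality give the mixing bound for Algorithm 1.

To estimate $Z$, interpolate through the weights $w^{i/M}$ for $0\le i\le M$. The total weight for $i=0$ is a product of factorials. Each ratio of consecutive totals is the mean of a variable in $[1,\kappa]$ under a distribution that we can sample.

Now consider the Gibbs sampler of [1]. It acts on clique tables $\mathbf n$, chooses a move $\mathbf z$ uniformly from the projected Dobra basis $\mathcal M$, and resamples along the line $\mathbf n+\mathbb Z\mathbf z$. Its Dirichlet form is the average over $\mathbf z$ of $\mathcal E_{\mathbf z}(f)$, the expected variance of $f$ along that line.

Expanding the bound on $J(1)$ to second order around $\nu=\pi$ gives $\operatorname{Var}_\pi f\le C\,E\operatorname{Var}_{\pi^1}f$. For a uniform permutation, the variance of a function is at most the sum of its expected squared changes under all transpositions [22]. The same holds for independent uniform permutations. Thus
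$$\operatorname{Var}_\pi f\le C\sum_TE_\pi(f\circ T-f)^2,$$
where $T$ ranges over the at most $kM^2$ transpositions within blocks.

Each $T$ changes $\mathbf n$ by zero or by a move in $\mathcal M$, and changes the weight by a factor of at most $\kappa^2$. For a function $f$ of $\mathbf n$, it follows that
$$E_\pi(f\circ T-f)^2\le\kappa^2\sum_{\mathbf z,\mathbf n}\min\{\pi(\mathbf n),\pi(\mathbf n+\mathbf z)\}\,\big(f(\mathbf n+\mathbf z)-f(\mathbf n)\big)^2\le4\kappa^2\sum_{\mathbf z}\mathcal E_{\mathbf z}(f).$$
The relaxation time is therefore at most $CM^2|\mathcal M|\le CM^2|\mathcal X|^2$. The kernel is an average of projections, so it has no negative eigenvalues, and polynomial mixing follows. $\square$

### 3.3 Joining Nested Components

We now prove tractability in Theorem 1(b). The subpopulations with different values of $\mathbf x_{V_0}$ are glued independently and can be treated separately. By Lemma 1, we may therefore assume that $G$ is a disjoint union of $r\ge2$ nested components. Call the population size $n$.

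A gluing consists of a gluing $\tau_i$ of each component, together with $r-1$ permutations that join the resulting *parts* into individuals. Let $Y_i$ be the set of possible parts $(m,y)$ in component $i$, with probability measure $\rho_i(m,y)=U_m(y)/n$. Let $\mu_i$ be the empirical distribution of the $n$ parts in $\tau_i$.

Regard $w$ as a function on $Y=\prod_iY_i$, and let $W_\tau$ be its restriction to the parts present in $\tau=(\tau_1,\dots,\tau_r)$. Then $\pi(\tau)\propto\operatorname{Per}(W_\tau)$. Given $\tau$, the joining permutations form a permutation model. Section 3.2 therefore lets us sample them and estimate $\operatorname{Per}(W_\tau)$. It remains to sample $\tau$ and estimate $\sum_\tau\operatorname{Per}(W_\tau)$, which we do by importance sampling.

For a *field* $\theta_i:Y_i\to[1,\kappa]$, let $\nu_{\theta_i}$ be the permutation model on component $i$ with weights $\theta_i$. Let $f_{\theta_i}$ be the density, with respect to $\rho_i$, of the mean of $\mu_i$ under this model. Let $\alpha_{\theta_i}$ be the probability density proportional to $f_{\theta_i}/\theta_i$. Define a map on tuples of fields by
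$$\Gamma(\theta)_i(x)=\int w(x,y)\prod_{j\ne i}\alpha_{\theta_j}(y_j)\,\rho_j(dy_j).$$

Choose a polynomially bounded $N\ge\max\{3,n,|Y|\}$ that is also a large multiple of $1/\varepsilon$. Put $\delta=\sqrt{(\log N)/n}$. Call an event *likely* if its $\pi$-probability is $1-O(1/N)$.

**Lemma 5.** *There are fields $\theta_i^*$, each determined by $\tau_{-i}=(\tau_j)_{j\ne i}$, such that*
$$\pi(\tau_i\mid\tau_{-i})\le N^C\nu_{\theta_i^*}(\tau_i). \tag{5}$$
*Moreover, $\|\theta^*-\Gamma(\theta^*)\|_\infty\le C\delta$ is likely.*

*Proof.* Fix $\tau_{-i}$, and let component $i$ index the rows of $W_\tau$. Let $\lambda^*$ minimize $\sum_{\tau_i}e^{\Phi_{W_\tau}}$. Define $\theta_i^*(x)$ to be the average of $w(x,\ell)$ with weights proportional to $e^{\lambda^*(\ell)}$.

Then $\nu_{\theta_i^*}(\tau_i)\propto e^{\Phi_{W_\tau}(\lambda^*)}$, and the gradient $g$ at $\lambda^*$ has mean zero under this distribution. Theorem 2 gives $E\|g\|_2^2\le C$. Arguing as in (3), with the polynomial bounds of Lemma 3(c), proves (5).

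Let $\varphi$ be a function on $Y_i$ that is bounded by a constant and determined by $\tau_{-i}$. Apply (4) to $h=\pm\delta\varphi$, and then use (5). For a large enough constant $C$,
$$\pi\big(|\mu_i(\varphi)-\rho_i(f_{\theta_i^*}\varphi)|>C\delta\big)\le N^{-2}.$$
(For $\delta>1$ this is trivial.) Take a union bound over all $i$ and the following $O(N)$ functions: $1/\theta_i^*$; the functions $w(\cdot,y)/\theta_i^*$ for $y\in\prod_{j\ne i}Y_j$; and the functions, bounded by $K$, whose empirical means are $g^j(l)+1$. It is likely that all these deviations are at most $C\delta$. We work on that event, where in particular $\|g\|_\infty\le C\delta$.

Scale $W_\tau$ to have uniform one-dimensional margins, and normalize the scaling factors to probability measures $\beta_j$ on the parts in $\tau_j$. By strict convexity these measures are unique, so they do not depend on which component indexes the rows. Put
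$$\tilde\theta_i(x)=\int w(x,y)\prod_{j\ne i}\beta_j(dy_j).$$
Uniformity of the margins says that $\beta_i\propto\mu_i/\tilde\theta_i$.

Lemma 3(b) gives $\|\lambda^*-\lambda_{W_\tau}\|_1\le Cn\delta$. Both vectors lie in $\mathcal B$, so $\|\tilde\theta_i-\theta_i^*\|_\infty\le C\delta$. Consequently, for all $j$ and $y$,
$$\beta_j\big(w(\cdot,y)\big)=\frac{\mu_j(w(\cdot,y)/\tilde\theta_j)}{\mu_j(1/\tilde\theta_j)}=\rho_j\big(\alpha_{\theta_j^*}\,w(\cdot,y)\big)+O(\delta).$$
Replacing the measures $\beta_j$ one at a time in the definition of $\tilde\theta_i$ gives $\|\tilde\theta_i-\Gamma(\theta^*)_i\|_\infty\le C\delta$. $\square$

The map $\Gamma$ may have many fixed points, corresponding to different phases. The next lemma covers all of them. Write $\|\theta\|_\rho^2=\sum_i\rho_i(\theta_i^2)$.

**Lemma 6.** *With high probability, in time $N^C$, one can construct a list $\Theta$ of tuples of fields such that every $\theta$ with $\|\theta-\Gamma(\theta)\|_\rho=O(\delta)$ is within distance $O(\delta)$ of $\Theta$.*

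*Proof.* The derivative of $\rho_i(f_{\theta_i}\varphi)$, as $\log\theta_i$ moves in direction $v$, is $\operatorname{Cov}(\mu_i(\varphi),n\mu_i(v))$. By Theorem 2, its absolute value is at most $C\|\varphi\|_\rho\|v\|_\rho$. So $\theta_i\mapsto f_{\theta_i}$ is $C$-Lipschitz in $L^2$. These densities are bounded by Lemma 2, so $\theta\mapsto\prod_{j\ne i}\alpha_{\theta_j}$ is also $C$-Lipschitz in $L^2$.

The integral operator with kernel $w$ that defines $\Gamma(\cdot)_i$ has Hilbert–Schmidt norm at most $\kappa$. After its top $s$ left singular vectors are projected out, its operator norm is at most $\kappa/\sqrt s$. Taking $s$ to be a large constant gives an orthogonal projection $\Pi$ of constant rank such that $(I-\Pi)\Gamma$ is $\frac12$-Lipschitz.

Take a $\delta$-net of the ball of radius $\kappa\sqrt r$ in the range of $\Pi$. It has at most $N^C$ points. For each net point $\zeta$, the map
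$$\theta\mapsto\operatorname{clip}_{[1,\kappa]}\big(\zeta+(I-\Pi)\Gamma(\theta)\big)$$
is a $\frac12$-contraction. Compute its fixed point to accuracy $O(\delta)$ by $O(\log N)$ iterations, estimating the densities $f_{\theta_i}$ with the sampler of Section 3.2. Let $\Theta$ consist of the results.

If $\theta$ is as in the statement and $\|\zeta-\Pi\theta\|_\rho\le\delta$, this contraction moves $\theta$ by $O(\delta)$. Hence $\theta$ is within $O(\delta)$ of its fixed point. $\square$

*Proof of tractability in Theorem 1(b).* Let $Q_i$ be the uniform mixture of the distributions $\nu_{\theta_i}$ over $\theta\in\Theta$, and let $Q=\prod_iQ_i$. We claim that
$$\pi(\tau)\le N^CQ(\tau)\quad\text{is likely.} \tag{6}$$

Let $\hat\theta_i$ be the $i$th field in the list that is closest to $\theta_i^*$. It is determined by $\tau_{-i}$. By Lemmas 5 and 6, it is likely to be within $C\delta$ of $\theta_i^*$. In that case $h=\log(\theta_i^*/\hat\theta_i)$ is bounded, and $\|h\|^2\le Cn\delta^2=C\log N$. Taking expectations under $\nu_{\theta_i^*}$ and using (4),
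$$E\big[\nu_{\theta_i^*}/\nu_{\hat\theta_i}\big]=Ee^H\cdot Ee^{-H}\le N^C.$$
Markov's inequality, (5) and $|\Theta|\le N^C$ now show that $\pi(\tau_i\mid\tau_{-i})\le N^CQ_i(\tau_i)$ is likely.

The ratio $\pi(\tau_i\mid\tau_1,\dots,\tau_{i-1})/\pi(\tau_i\mid\tau_{-i})$ has mean one under $\pi$, so it is likely to be at most $N$. Multiplying these bounds over $i$ proves (6).

With $C$ as in (6), draw $N^{C+2}$ samples from $Q$. For any event $\mathcal A$, the sample average of $(\pi/Q)I_{\mathcal A}$ estimates $\pi(\mathcal A)$ with mean absolute error $O(1/N)$. Indeed, the part where (6) holds has variance at most $N^{-2}$, and the rest has mean $O(1/N)$.

Give each sample the weight $\operatorname{Per}(W_\tau)/Q(\tau)$. The average weight then estimates $\sum_\tau\operatorname{Per}(W_\tau)$ with mean relative error $O(1/N)$. Selecting one sample in proportion to its weight gives a law within $O(1/N)$ of $\pi$. By Section 3.2, the draws and the weights can be computed to any inverse-polynomial accuracy in polynomial time. $\square$

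## 4 Hard Instances

It suffices to treat $G=P_4$, $2P_3$ and $F_8$, since the variables outside an induced subgraph can be given a single value. We rescale weights freely.

The reductions use a result of Berman and Karpinski [23]. There are constants $\alpha<\beta$ such that it is NP-hard to distinguish two kinds of cubic graphs on $N$ vertices: those with a 2-coloring that has at most $\alpha N$ monochromatic edges (*yes* instances), and those in which every 2-coloring has at least $\beta N$ (*no* instances).

We will also use the fact that three numbers in $\{0,1\}$ with sum $0$ modulo $3$ are equal.

**The chain $as,st,tb$.** Let $s$ range over the vertices of a cubic graph and $t$ over its edges, and let $\mathbf n_{st}$ be the incidence matrix. The individuals are thus the $3N$ half-edges. Let $a\in\mathbb Z_3$ and $b\in\{0,1\}$, and let all entries of $\mathbf n_{as}$ and $\mathbf n_{tb}$ equal one.

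Number the half-edges at each vertex by $i\in\mathbb Z_3$. Call an individual *happy* if $a-i=b$. Happy individuals have weight $1$ and all others have weight $1/\kappa$. There are $6^N2^{3N/2}\le17^N$ gluings.

A coloring with $j$ monochromatic edges gives a gluing with $j$ unhappy individuals, by setting $a-i$ equal to the color of the vertex. Conversely, given a gluing, color each vertex by the majority of its three $b$-values. The values $a-i$ at a vertex sum to zero modulo 3, so a vertex with a minority $b$-value has an unhappy individual. Every monochromatic edge contains a minority half-edge. Hence there are at most as many monochromatic edges as unhappy individuals.

In a yes instance, $Z\ge\kappa^{-\alpha N}$. The gluings whose coloring has at least $\beta N$ monochromatic edges have total weight at most $17^N\kappa^{-\beta N}$. In a no instance, these are all the gluings. If $\kappa^{\beta-\alpha}\ge34$, then either an estimate of $Z$ or an approximate posterior sample distinguishes the two cases. This proves Theorem 1(c) for $P_4$.

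**Two short chains $as,sb,ct,td$.** Let $s,t\in[R]$ and $a,b,c,d\in\mathbb Z_3$, and let all observed counts equal one. The population size is $n=3R$. A gluing chooses a matching within each of the $2R$ triples, and then matches left halves $(a,s,b)$ with right halves $(c,t,d)$.

Call an individual *happy* if $b-a=d-c\in\{0,1\}$, and again use the weights $1$ and $1/\kappa$. Its *spin* is $+1$, $-1$ or $0$ according as $b-a$ is $0$, $1$ or $2$. Let $x$ be the average spin. The substitution $(a,b,c,d)\mapsto(-a,1-b,-c,1-d)$ shows that $x$ is symmetrically distributed.

**Lemma 7.** *For every $\eta\in(0,1)$ there is a $\kappa$ such that $\Pr(|x|<1-\eta)\le e^{-\Omega(n)}$.*

*Proof.* The gluings in which every difference is zero show that $Z\ge n!$. Fix a small $\epsilon\le\eta/4$. The gluings with more than $\epsilon n$ unhappy individuals have total weight at most $36^R\kappa^{-\epsilon n}n!$. This is at most $e^{-n}n!$ for large $\kappa$.

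Now count the gluings with $j\le\epsilon n$ unhappy individuals and $pn$ happy individuals of spin $+1$. On each side, there are $\binom nj$ choices of unhappy halves and at most $6^j$ choices of matchings in their triples. Every other triple has constant difference $0$ or $1$, and between $pR-j$ and $pR$ of them have difference $0$. Each side therefore has at most $(n+1)e^{R\mathsf H(p)+\omega(\epsilon)n}$ possibilities, where $\mathsf H$ is the binary entropy in nats and $\omega(\epsilon)\to0$ as $\epsilon\to0$.

The number of ways to match the two sides is at most
$$j!\,(pn)!\,(n-pn-j)!\le n!\Big/\binom n{pn}\le(n+1)\,n!\,e^{-3R\mathsf H(p)}.$$
These gluings thus have probability at most $(n+1)^3e^{-R\mathsf H(p)+2\omega(\epsilon)n}$.

Since $|x-(2p-1)|\le2\epsilon$, the event $|x|<1-\eta$ forces $p\in[\eta/4,1-\eta/4]$. Choose $\epsilon$ so that $12\,\omega(\epsilon)<\mathsf H(\eta/4)$, and sum over $j$ and $pn$. $\square$

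Take $\eta=1/2$ and run the Gibbs sampler with the single clique $V$. Every cell count is $0$ or $1$, so a move alters at most two individuals and changes $x$ by at most $4/n$.

Start from the posterior conditioned on $x\ge1/2$, an event of probability at least $1/3$. The chance of visiting $\{|x|<1/2\}$ within $T$ moves is at most $3Te^{-\Omega(n)}$. Without such a visit the sampler cannot reach $\{x\le-1/2\}$, which also has probability at least $1/3$. This completes the proof of Theorem 1(b).

**Many copies and one histogram: $uas,usb,uct,utd,z$.** Let $u$ range over the $N$ vertices of a cubic graph. For each $u$, take a copy of the previous instance with $R=N^3$, and call its average spin $x_u$. The population size is $M=3RN$.

Let $z$ range over the $3N$ pairs $(e,\pm)$, where $e$ is an edge, and observe each value $R$ times. For a small constant $\gamma$, multiply the weight of an individual with $z=(e,\pm)$ by
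$$1\pm\gamma\cdot\text{spin}\cdot I\{u\in e\}.$$

Fix the gluings of the copies, and let $W$ be the $M\times M$ matrix of these factors, with one column for each $z$-record. Averaging over the assignment of $z$-records multiplies the weight by $\operatorname{Per}(W)$.

Each row of $W$ averages to one, so $\Phi_W(0)=0$. The gradient at zero equals $\pm\gamma(x_u+x_v)/N$ in each of the $2R$ columns that belong to the edge $uv$. Thus
$$\tfrac12\|g\|_2^2=4\gamma^2N\,\Psi(x),\qquad\Psi(x)=\sum_{uv}\Big(\frac{x_u+x_v}2\Big)^2.$$
Apply Lemma 3 with $d=1$ and $K=\big(\frac{1+\gamma}{1-\gamma}\big)^2$. For the upper bound, evaluate $\Phi_W$ at $-g/K$, which lies in $\mathcal B$. We obtain
$$e^{-4\gamma^2NK\Psi(x)}\le\operatorname{Per}(W)\le Ce^{-4\gamma^2N\Psi(x)/K}. \tag{7}$$

Color each vertex $u$ by the sign of $x_u$. If all $|x_u|\ge1-\eta$, then $\Psi(x)$ is within $3\eta N$ of the number of monochromatic edges. Choose $\eta$ and $\gamma$ so that $K(\alpha+3\eta)<(\beta-3\eta)/K$, and then choose $\kappa$ by Lemma 7. All weights remain within a constant factor of each other.

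Let $\bar Z$ be the mean of $\operatorname{Per}(W)$ when the copies are independent. It is the ratio of $Z$ to its value at $\gamma=0$. In a yes instance, Lemma 7, symmetry and (7) give
$$\bar Z\ge3^{-N}e^{-4\gamma^2K(\alpha+3\eta)N^2}.$$
In any instance, the gluings whose coloring has at least $\beta N$ monochromatic edges contribute to $\bar Z$ at most
$$CNe^{-\Omega(N^3)}+Ce^{-4\gamma^2(\beta-3\eta)N^2/K}.$$
The second quantity is smaller than the first by a factor $e^{\Omega(N^2)}$. So two likelihood estimates, or one approximate posterior sample, distinguish yes from no instances. This proves Theorem 1(c) for $F_8$ and completes the proof of Theorem 1. $\square$

**Concluding Remarks.** Decomposability ensures that the moves of [1] connect the state space. Theorem 1 identifies the further conditions under which inference is efficient for large domains. The classification is a worst-case statement for a fixed set of variables and exact observations. Our constants grow as iterated exponentials in the number of tables, and the degree of the polynomial in case (b) depends on $\kappa$. Three questions remain open: how far these constants can be reduced, how the answer changes when the independence graph of the individual model is also prescribed, and what happens under noisy observations.

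## References

[1] D. Sheldon and T. G. Dietterich. Collective graphical models. In *NIPS*, 2011.

[2] D. Sheldon, T. Sun, A. Kumar, and T. G. Dietterich. Approximate inference in collective graphical models. In *ICML*, 2013.

[3] L.-P. Liu, D. Sheldon, and T. G. Dietterich. Gaussian approximation of collective graphical models. In *ICML*, 2014.

[4] R. Singh, I. Haasler, Q. Zhang, J. Karlsson, and Y. Chen. Inference with aggregate data: an optimal transport approach. arXiv:2003.13933, 2020.

[5] R. W. Irving and M. Jerrum. Three-dimensional statistical data security problems. *SIAM Journal on Computing*, 23, 1994.

[6] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51, 2004.

[7] A. Barvinok and A. Samorodnitsky. Computing the partition function for perfect matchings in a hypergraph. *Combinatorics, Probability and Computing*, 20, 2011.

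[8] N. Dalvi and D. Suciu. Efficient query evaluation on probabilistic databases. *VLDB Journal*, 16, 2007.

[9] R. G. Edwards and A. D. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38, 1988.

[10] X. Chen, W. Feng, Y. Yin, and X. Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. In *FOCS*, 2021.

[11] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. In *STOC*, 2022.

[12] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In *FOCS*, 2022.

[13] F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. In *COLT*, 2022.

[14] A. Sly. Computational transition at the uniqueness threshold. In *FOCS*, 2010.

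[15] P. McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. arXiv:1205.5723, 2012.

[16] O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25, 1972.

[17] M. Bayati, D. Gamarnik, D. Katz, C. Nair, and P. Tetali. Simple deterministic approximation algorithms for counting matchings. In *STOC*, 2007.

[18] S. H. Nogueira and V. F. dos Santos. Characterization by forbidden induced graphs of some subclasses of chordal graphs. Preprint, 2018.

[19] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[20] E. S. Wolk. The comparability graph of a tree. *Proceedings of the AMS*, 13, 1962.

[21] G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Advances in Mathematics*, 42, 1981.

[22] P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 57, 1981.

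[23] P. Berman and M. Karpinski. On some tighter inapproximability results. In *ICALP*, 1999.
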